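\documentclass{llncs}
\usepackage{amsmath, amsfonts, amssymb}

\begin{document}

\title{Strategy Updates and Finite Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When does one method of play achieve a goal in every game of a class, if at each
turn a player can inspect only a finite part of the tree ahead of her? We show
that this is decidable for classes and goals definable in monadic second-order
logic, over finitely many moves and atoms. This holds for one player and for
teams with nested observables. If the class is topologically closed, finitely
many strategy specifications with a finite-state update rule achieve every such
goal that arbitrary search with perfect recall achieves. For one player and
$\mu$-calculus descriptions, the problem is 3EXPTIME-complete. Without updates,
it is undecidable whether a suitable specification exists.
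\end{abstract}

\section{Introduction}

A strategy, in the textbook sense, belongs to a single game: it lists a move for
each position of a tree that is given in full. What people and programs carry
from one game to the next is a \emph{method}. A chess program examines some of
the positions ahead, chooses a move, keeps some of what it has learned, and
looks again. It never sees the whole tree.

Ba\c{s}kent \cite{bas} argued that static strategies are a poor model of such
players, who revise their plans as the game unfolds. His running example is a
gamepad on which a button suddenly stops working. He added move restrictions to
the strategy logic SL of Ramanujam and Simon \cite{rs}, and asked how the result
relates to strategy switching. Behind this work lies a more basic question. What
can players who are not omniscient achieve, and are updated specifications
enough to express it?

For a single finite game the question has little content, since an optimal
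strategy can be memorized. We therefore give the player a \emph{class} of games
and a goal, both definable in monadic second-order logic (MSO) over finitely
many moves and atoms. She is not told which game she is in. At each turn she may
search the subtree ahead of her, as deeply as she likes, but she must eventually
stop and decide. She forgets nothing, and her method need not be computable. We
also allow teams of such players, provided that their sets of observables are
nested. The best informed member, in particular a single player, may in addition
face move restrictions that no search can foresee. We prove the following.

\begin{enumerate}
\item It is decidable whether the team can achieve the goal throughout the
class. If it can, it can do so by algorithms, which we construct.
\item Suppose that the class is topologically closed, or that the depth of
search is bounded by some function of the move number. Then each player needs
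only finitely many SL specifications and a finite-state rule for updating them.
\item For one player, with class and goal given in the modal $\mu$-calculus, the
problem is 3EXPTIME-complete. In the situation of (2), triply exponential depth
is sufficient and sometimes necessary.
\item MSO on trees can be extended by the quantifier ``some searching player can
ensure that'', and this quantifier can be eliminated effectively.
\item If updates are forbidden, it is undecidable whether a suitable
specification exists, even for one player, a closed class and a fixed set of
moves.
\end{enumerate}

Items (2) and (5) give the case for updates a precise form. On closed classes,
updates make the specification language complete for finite search, and they
turn an undecidable design problem into a decidable one. When the tree is a
single branch, and there is one player and nothing unforeseen, (1)--(3) are
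essentially the known theorems on synthesis with lookahead
\cite{hl,hkt,kz,kzp,fw}. The lower bounds in (3) are inherited from that case.

Section~\ref{SL} recalls SL and the facts about automata that we use.
Section~\ref{FF} defines searching players, compares them on centipede games,
and states the results. Section~\ref{RW} discusses earlier work and open
problems. All proofs are given in the Appendix.

\section{Strategy logic}\label{SL}

Fix a finite set $\Sigma$ of at least two moves and a finite set $P$ of atoms.
Player $i$ observes the atoms in $P^i\subseteq P$. A \emph{tree} over a finite
alphabet $X$ is a map $x:\Sigma^*\to X$. Its subtree at $v$ is given by
$x_v(u)=x(vu)$, and its \emph{$k$-view} at $v$ is the restriction of $x_v$ to
words of length at most $k$.

We regard an SL model as a tree over $2^P$. A state is identified with the
sequence of moves that leads to it. The propositions $\mathbf{turn}_i$ count as
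atoms that everybody observes, and sequences that are not states get the label
$\emptyset$. Write $moves(v)$ for the set of moves available at the state $v$.

The basic formulas $BF(P^i)$ are built from $P^i$ with Boolean connectives and
the modalities $\langle a\rangle$ for $a\in\Sigma$. The specifications of player
$i$ are
$$\sigma ::= [\psi\to a]^i ~|~ \sigma+\sigma ~|~ \sigma\cdot\sigma ~|~ \sigma!a
\qquad(\psi\in BF(P^i)),$$
where the last construct is the restriction of \cite{bas}. Each specification
enables a set $\sigma(v)$ of moves. If $v$ belongs to $i$ and satisfies $\psi$,
then $[\psi\to a]^i(v)=\{a\}\cap moves(v)$. Otherwise this set is $\Sigma$. Sum
is union, product is intersection, and $(\sigma!a)(v)=\sigma(v)\setminus\{a\}$.

The formulas of SL are built, with the same connectives and modalities, from
atoms and two further kinds of formulas. The formula $(\sigma)_i:a$ holds at $v$
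if $a\in\sigma(v)$. For basic $\psi$, the formula
$\sigma\rightsquigarrow_i\psi$ says that, as long as $i$ follows $\sigma$, the
formula $\psi$ holds and $i$ has an enabled available move at each of her turns.

A specification is the same thing as a rule of bounded sight.

\begin{proposition}\label{views}
On the states of player $i$, the maps $v\mapsto\sigma(v)\cap moves(v)$ are
exactly those that, for some $k$, choose a set of available moves as a function
of the $k$-view at $v$, restricted to $P^i$.
\end{proposition}

A set of trees is \emph{regular} if it is MSO-definable. It is \emph{closed} if
it is closed in the product topology. For example, the games in which a given
basic formula holds at every state form a closed regular class. A sequence of
priorities satisfies the parity condition if the largest one that occurs
infinitely often is even. We use the following standard facts
\cite{rab,zie,gtw}.

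\begin{itemize}
\item The regular sets are, effectively, those accepted by nondeterministic
parity tree automata, and their emptiness is decidable. For a $\mu$-calculus
formula, the automaton has size exponential in a polynomial of the formula size,
the number of atoms and $|\Sigma|$.
\item Parity games with finitely many priorities, on finite or infinite graphs,
are determined. Each player has one positional strategy that wins from all of
her winning positions. A game of size $n$ with $d$ priorities can be solved in
time $n^{O(d)}$. A player who cannot move loses.
\item The complement of the language of a nondeterministic parity word automaton
with $n$ states is accepted by a deterministic parity automaton with
$2^{\mathrm{poly}(n)}$ states and $\mathrm{poly}(n)$ priorities.
\end{itemize}

\section{Strategies with finite foresight}\label{FF}

\subsection{Basics}

A player deals with three trees over finite alphabets. The tree $x$ over $X$ is
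the game as she can observe it. The tree $z$ over $Z$ carries \emph{signals},
which she learns only on arrival. The tree $y$ over $Y$ is her output. In the
intended reading, $z(v)$ is the set of moves that she loses at $v$, and $y(v)$
is the set of moves that she recommends.

\begin{definition}
A \emph{searching player} follows a branch from the root. Her \emph{turn} at a
node $v$ begins with being told $x(v)$ and $z(v)$. She may then ask for labels
$x(vu)$, with $u\in\Sigma^*$, one at a time. The turn ends when she outputs a
letter of $Y$. She is then told a direction $a\in\Sigma$, and her turn at $va$
begins. Her \emph{record} is the finite sequence of everything that has happened
so far. Formally, the player is an arbitrary function $f$ that chooses the next
question or output from the record.
\end{definition}

She has a turn in this sense at every node, whoever is to move there. Since all
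directions are possible, she determines an output at every node, just as a
strategy prescribes moves off the actual play. We write $f(x,z)$ for the
resulting tree. It has the label $\bot$ at $v$ if the turn at $v$, or at an
ancestor of $v$, never ends.

A \emph{team} consists of players $f_1,\dots,f_n$, where $f_i$ reads the
restriction $x^i$ of the game $x$ to $P^i$. Only $f_n$ receives signals. The
members have no means of communication beyond seeing the directions. The
observables are \emph{nested} if $P^1\subseteq\dots\subseteq P^n\subseteq P$.

\begin{definition}
A \emph{task} $(K,G)$ consists of a regular class $K$ of trees $x$ and a regular
set $G$ of tuples $(x,z,y_1,\dots,y_n)$ of trees. A team \emph{realizes} the
task if, for all $x\in K$ and all $z$, every turn of every member ends and
$$(x,z,f_1(x^1),\dots,f_{n-1}(x^{n-1}),f_n(x^n,z))\in G.$$
\end{definition}

The players may rely on the promise $x\in K$ to make their searches terminate.
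Backward induction, for instance, terminates on the class of finite games.
Assumptions on signals, such as ``at most one button breaks'', go into $G$ as
hypotheses. A goal may be any SL formula in which the output takes the place of
a specification. It may say that the player wins whenever an omniscient player
could, for an MSO-definable winning condition. If there are finitely many
MSO-definable payoff levels, it may say that the outputs form a subgame perfect
equilibrium.

\begin{definition}
A \emph{switching player} of \emph{horizon} $k$ has finitely many \emph{modes},
one of them initial. Her output is a function of the mode, the current signal
and the current $k$-view. Her next mode is a function of these and the
direction. She is \emph{static} if she has one mode and receives no signals.
\end{definition}

In the intended reading, only the available moves that a player recommends at
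her own states matter. By Proposition~\ref{views}, a static player is then one
specification. A switching player is a finite list of specifications together
with rules, guarded by basic formulas, for passing from one to another. The
updates of \cite{bas} are a special case: the mode is the set
$\{a_1,\dots,a_j\}$ of moves lost so far, and the current specification is
$\sigma!a_1\cdots!a_j$.

\subsection{A Case Study: Centipede Games}

Consider infinite centipede games in which the opponent's ``down'' button is
broken, so that our player alone decides when to stop. Such a game is described
by the sequence in $\{0,1,2,3\}^\omega$ of her payoffs for going down at her
successive states. Never stopping pays $0$. Her goal is to get the largest
payoff in the sequence. Each game has an optimal strategy, but whether one
method is optimal for a whole class depends on the class.

\begin{enumerate}
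\item Suppose that the payoffs increase strictly up to some point and never
increase afterwards. A static player succeeds: go down unless the next payoff is
larger.
\item On $1\,0^*\,2\,0^\omega\cup 0\,1\,0^\omega$, two modes suffice: pass once,
then take the first nonzero payoff. No static player succeeds. For large $j$,
she cannot distinguish the first state of $1\,0^j\,2\,0^\omega$ from her second
state in $0\,1\,0^\omega$.
\item On $2\,0^*\{1,3\}\,0^\omega$, a searching player succeeds by looking for
the second nonzero payoff. No fixed horizon is enough.
\item On $1\,0^\omega\cup 1\,0^*\,2\,0^\omega$, no searching player succeeds. In
$1\,0^\omega$ she must go down at once, after a finite search, and a $2$ may lie
just beyond that search.
\end{enumerate}

Branching adds a further difficulty. Take the one-player games on the full
binary tree in which an atom $p$ holds somewhere, and let the goal be to reach
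$p$. Breadth-first search succeeds. Yet no successful strategy is MSO-definable
from the game, since it would define a choice function, contrary to the theorem
of Gurevich and Shelah \cite{gs}. So we cannot decide realizability by looking
for a tree automaton that defines the strategy.

\subsection{Decidability, Completeness, and Complexity}

We begin with unrestricted search. Tasks are given by MSO formulas or by
automata.

\begin{theorem}\label{main}
For nested observables, it is decidable whether a task is realized by some team
of searching players. If it is, one can construct a team of computable players
that realizes it.
\end{theorem}

The next theorem says when specifications with updates are enough.

\begin{theorem}\label{complete}
For nested observables and a task $(K,G)$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some team realizes the task, and there is a function $h$ such that,
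on games in $K$, every question asked at a node $v$ concerns a node at distance
at most $h(|v|)$ from $v$.
\item[(ii)] Some team whose turns end on all inputs realizes the task.
\item[(iii)] Some team of switching players realizes the task.
\end{enumerate}
These conditions are decidable, and a team as in (iii) can be constructed. If
$K$ is closed, they hold whenever the task is realizable.
\end{theorem}

\begin{theorem}\label{complexity}
Let there be one player, and let the task be given by $\mu$-calculus formulas,
with moves and atoms listed in the input and with signals and outputs coded by
atoms. Realizability by a searching player and realizability by a switching
player are both 3EXPTIME-complete. If a switching player exists, a triply
exponential horizon suffices, and such a horizon is sometimes necessary.
\end{theorem}

We can also put searching players into the logic. Extend MSO on $\Sigma^*$ by
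formulas
$$\mathsf{Can}_\alpha(x,z;y)\,\varphi(w,x,z,y),$$
where $w,x,z,y$ are tuples of set variables, read as trees, and $\alpha$ has no
free variables other than $x$. This formula binds $x,z,y$. It holds of $w$ if
there is a searching player $f$, who may depend on all of $w$, such that for
every $x$ satisfying $\alpha$ and every $z$, all turns end and
$\varphi(w,x,z,f(x,z))$ holds. The new quantifier may be negated and nested.

\begin{theorem}\label{logic}
Every formula of MSO with $\mathsf{Can}$ translates effectively into an
equivalent MSO formula. In particular, the extended logic is decidable.
\end{theorem}

These theorems rest on one lemma, which removes the best informed player. Let
$\xi\mapsto\xi^\circ$ be a surjection $X\to X^\circ$, extended letterwise to
trees and classes. Below, $F$ is a player who reads $x^\circ$, receives no
signals and writes letters of $W$. The player $f$ reads $x$, receives $z$ and
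writes letters of $Y$.

\begin{lemma}\label{elim}
From a task $(K,G)$ for $F$ and $f$, with $K\neq\emptyset$, one can compute a
finite alphabet $\Theta$ and a task $(K^\circ,G^\circ)$ for a single player
$F^+$ who reads $x^\circ$, receives no signals and writes letters of
$W\times\Theta$, such that:
\begin{enumerate}
\item[(a)] If $(F,f)$ realizes $(K,G)$, then some $F^+$ with first component $F$
realizes $(K^\circ,G^\circ)$.
\item[(b)] If $F^+$ realizes $(K^\circ,G^\circ)$ and has first component $F$,
then $(F,f)$ realizes $(K,G)$ for some $f$ uniformly computable from $F^+$.
\item[(c)] Suppose that $K$ is the set of all trees, given by the one-state
automaton. If $F^+$ in (b) is a switching player, then $f$ can be constructed as
a switching player.
\end{enumerate}
\end{lemma}

Here is the idea. We first make $f$ justify her outputs, so that the goal can be
checked on each branch separately. She then plays through the tree in finite
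blocks, always looking one block ahead. A block has unboundedly many exits, each
followed by its own next block, and this information must be reduced to a finite
amount. We do so by making the adversary announce, as he builds a block, a plan
for each situation in which $f$ might enter it. Plans can be checked one node at
a time. This gives a game with finitely many states, and the letters of $\Theta$
describe a strategy in that game.

Finally, we show the limits of decidability. Without updates there are fewer
candidates for a solution, yet the problem becomes undecidable.

\begin{theorem}\label{static}
There is a fixed set $\Sigma$ of moves for which it is undecidable whether a
task with a closed class is realized by a static player. It is even undecidable,
given an SL formula $\varphi(\cdot)$ with one unknown specification, whether
$\varphi(\sigma)$ is valid for some $\sigma$.
\end{theorem}

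The assumption of nested observables cannot be dropped either. Here the
classical argument of Pnueli and Rosner \cite{pr} is unaffected by foresight.

\begin{proposition}\label{fork}
If two members of a team have incomparable sets of observables, then
realizability is undecidable, both for searching players and for switching
players. Here the output alphabets are part of the input.
\end{proposition}

\section{Related Work and Conclusion}\label{RW}

Structured specifications are due to Ramanujam and Simon \cite{rs}. Paul,
Ramanujam and Simon \cite{prs} study switching between strategies on a given
arena, and Grossi and Turrini \cite{gt} study equilibria of players with short
sight. From \cite{bas} we take the motivating question and the restriction
operator. We do not use its theorems.

The closest results concern synthesis on infinite words. Hosch and Landweber
\cite{hl} decided synthesis with bounded lookahead. Holtmann, Kaiser and Thomas
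\cite{hkt} showed that constant lookahead suffices, and Klein and Zimmermann
\cite{kz,kzp} found tight bounds. Filiot and Winter \cite{fw} treated searches
that need only terminate on a given domain. From these papers we borrow the
ideas of staying one block ahead, of recording sets of states with maximal
priorities, and of monitoring the promise while the player waits. On trees,
L\"oding and Winter \cite{lw} synthesize top-down transducers from deterministic
top-down specifications of finite trees. Jung and Ko{\l}odziejski \cite{jk}
study modal separability of $\mu$-calculus formulas, which corresponds to a
single decision of bounded horizon at the root.

Two other ingredients are classical. Writing Pathfinder's choices on a tree
comes from the complementation of tree automata \cite{gtw}; Clemente and
Skrzypczak \cite{cs} use games of this kind for separability. Removing the best
informed process first is the standard approach to hierarchical distributed
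synthesis \cite{pr,kv}. Our contribution is Lemma~\ref{elim}, in which the
removed player has unbounded foresight on a branching input.

Theorem~\ref{static} is a result about unification. Pawlowski \cite{paw}
recently proved that unification in the modal logic $\mathbf K$ is undecidable.
His proof also uses a label of constant size to expose a disagreement among many
modal types, and he mentions a variant based on dominoes. The reduction he
presents uses a world that sees all elements of a monoid, whereas SL has
finitely many deterministic moves. We use the colour reduction of Cole and
Vishkin \cite{cv}, and parity bits to certify that a disagreement lies at finite
distance.

Three questions remain open here. Our players cannot resume searching a branch
that the play has left, and our proofs depend on this. What can be said under
weaker restrictions of this kind? We also give signals only to the best informed
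player. Which other patterns of signals are decidable? Lastly, the goals in
Theorem~\ref{static} compare recommendations at several states. Is the static
problem decidable for goals of the form $\sigma\rightsquigarrow_i\psi$ alone?

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proposition \ref{views}]
If $k\geq1$ bounds the modal depth of the guards of $\sigma$, then the $k$-view
determines $\sigma(v)\cap moves(v)$. Conversely, each of the finitely many
$k$-views $c$ is described by a basic formula $\chi_c$. Let $M_c$ be the set of
moves chosen for $c$. Put $\sigma_c=\sum_{a\in M_c}[\chi_c\to a]^i$ if
$M_c\neq\emptyset$. Otherwise put
$\sigma_c=[\chi_c\to a]^i\cdot[\chi_c\to b]^i$ with $a\neq b$. The product of
all the $\sigma_c$ is the required specification. \qed
\end{proof}

\subsection*{Proof of Lemma \ref{elim}}

All records are assumed to be consistent, that is, they never give two labels to
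one node. An \emph{arrival record} at $v$ stops just before the turn at $v$. We
use the following observation several times.

\paragraph{Gluing.} Suppose that records of one player are attached to the nodes
of a prefix-closed set, each extending the records at its ancestors. Then no two
of them disagree on a label. Indeed, the label of $u$ can be learned only during
a turn at a prefix of $u$, and the prefixes of $u$ form a chain.

\subsubsection*{Step 1: From trees to branches.}

Let $\mathcal C$ be a nondeterministic parity automaton for $K$, with state set
$S$ and initial state $s_0$. Its transitions have the form
$(s,\xi,(s_a)_{a\in\Sigma})$. Let $L(s)$ be the set of trees that it accepts
from $s$.

We build an automaton $\mathcal A$ over
$X\times Z\times((W\times Y)\cup\{\bot\})$ that detects failure. It has three
disjoint parts.
\begin{itemize}
\item The first part accepts the $\bot$-free trees with $x\in K$ that are not in
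$G$. It has no transitions on letters containing $\bot$.
\item The second part is $\mathcal C$, reading only the component $x$.
\item The third part has a state $\hat s$ of priority $1$ for each $s\in S$. It
uses the transitions of $\mathcal C$ from $s$. On a letter without $\bot$, it
puts a hat on exactly one successor state, chosen freely. On a letter with
$\bot$, it puts a hat on none.
\end{itemize}
Thus $\mathcal A$ accepts from $\hat s$ exactly when $x\in L(s)$ and $\bot$
occurs. The initial states are $\hat s_0$ and those of the first part.

A \emph{selector} is a map $\pi$ from the transitions of $\mathcal A$ to
$\Sigma$. Let $O$ be the set of pairs consisting of a letter of $Y$ and a
selector. Consider a word over $X\times Z\times W\times O\times\Sigma$ whose
$j$th letter has selector $\pi_j$ and direction $a_j$. A \emph{thread} of this
word is a sequence $t_0,t_1,\dots$ of transitions of $\mathcal A$ such that:
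\begin{itemize}
\item $t_0$ leaves an initial state;
\item $t_j$ reads the $X\times Z\times W\times Y$ part of the $j$th letter, and
$\pi_j(t_j)=a_j$;
\item $t_{j+1}$ leaves the state that $t_j$ sends in direction $a_j$.
\end{itemize}
A finite thread \emph{ends} in the state that its last transition sends in the
last direction. On the empty word, the ends are the initial states.

Let $\mathcal D$ be a deterministic parity word automaton that accepts when no
infinite thread satisfies the parity condition of $\mathcal A$. Write $Q$,
$q_0$, $\delta$ and $\Omega$ for its states, initial state, transition function
and priorities. After a product with a subset automaton, the state $q$ reached
on a finite word determines the set of ends of threads. Put
$$I(q)=\{s\in S: s\text{ or }\hat s\text{ is such an end}\},\qquad
K_q=\bigcup_{s\in I(q)}L(s).$$
We run $\mathcal D$ along the branches of trees over
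$X\times Z\times W\times O$. Its state \emph{at} $u$ is the state reached just
before the label of $u$ is read.

\medskip\noindent\textbf{Claim 1.} {\em If $(F,f)$ realizes $(K,G)$, there is a
player $g$ who reads $x$, receives $z$, simulates $F$, and writes the output of
$F$ together with a letter of $O$, such that the following hold for all $x$ and
$z$, whether or not $x\in K$.
\begin{enumerate}
\item[(A)] $\mathcal D$ accepts every branch on which all turns of $g$ end.
\item[(B)] If $g$ arrives at $u$, the state of $\mathcal D$ at $u$ is $q$, and
$x_u\in K_q$, then all turns of $g$ at $u$ and below $u$ end.
\end{enumerate}}

\noindent\emph{Proof.} Let $g_0$ be the player who runs $F$ and then $f$ in each
turn. By assumption, $\mathcal A$ accepts no tree $(x,z,g_0(x,z))$.

Consider a parity game between Nature and Pathfinder, with the priorities of
$\mathcal A$, in which Nature wants the parity condition to hold. His positions
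are pairs $(\kappa,r)$, where $\kappa$ is an arrival record of $g_0$ at a node
$v$ and $r$ is a state of $\mathcal A$. He wins outright if there is an input
$(x,z)$, consistent with $\kappa$, on which the turn at $v$ never ends and the
subtree of $(x,z,g_0(x,z))$ at $v$ is accepted from $r$. Otherwise he must
supply a label, a signal and finitely many answers that complete the turn, and a
transition from $r$ on the resulting letter. Pathfinder chooses a direction, and
the play continues there.

Nature wins from $(\kappa,r)$ if and only if, for some $(x,z)$ consistent with
$\kappa$, the subtree of $(x,z,g_0(x,z))$ at $v$ is accepted from $r$. Given
such an input, he follows it and an accepting run. Conversely, fix a winning
strategy for him. Pathfinder chooses only directions, so each node is reached by
at most one play. By gluing, the records of these plays agree. Where Nature wins
outright, label the entire subtree by his witness. This causes no conflict,
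because every earlier question about that subtree is in the arrival record at
its root. We obtain an input on which $g_0$ behaves as in the plays. Nature's
transitions, together with the accepting runs on his witnesses, form an
accepting run.

Hence Pathfinder wins from the initial positions. Fix a positional strategy that
wins from all her winning positions. For each completed turn, it maps
transitions to directions, so it defines a selector. Let $g$ be $g_0$ with this
selector added to the output. Threads are then plays consistent with the
strategy, which gives (A).

For (B), take $s\in I(q)$ with $x_u\in L(s)$, and let $\kappa$ be the arrival
record at $u$. Pathfinder wins from $(\kappa,s)$ or from $(\kappa,\hat s)$. By
the equivalence above, the first case is impossible, and the second means that
$\bot$ does not occur in the subtree at $u$. \hfill$\triangleleft$

\medskip\noindent\textbf{Claim 2.} {\em Let $x\in K$, let $z$ and $w$ be trees
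over $Z$ and $W$, and let $o$ be a tree over $O\cup\{\bot\}$ in which $\bot$ is
inherited by descendants. Suppose that $\mathcal D$ accepts every $\bot$-free
branch. Suppose also that $x_u\notin K_q$ whenever $u$ is a minimal node
labelled $\bot$ and $q$ is the state at $u$. Then $\bot$ does not occur, and
$(x,z,w,y)\in G$, where $y$ is the $Y$-component of $o$.}

\medskip\noindent\emph{Proof.} Otherwise $\mathcal A$ has an accepting run on
the corresponding tree. Starting at the root, apply the selector at each node to
the transition of this run, and move in the selected direction. This produces a
thread. If it is infinite, then $\mathcal D$ rejects a $\bot$-free branch.
Otherwise it stops at a minimal node $u$ labelled $\bot$. The state of the run
at $u$ cannot belong to the first part of $\mathcal A$, so it is $s$ or $\hat s$
for some $s\in I(q)$. Since the run is accepting, $x_u\in L(s)\subseteq K_q$.
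Both cases contradict the assumptions. \hfill$\triangleleft$

\subsubsection*{Step 2: Blocks and plans.}

Let $E=Q\times(\Omega(Q)\cup\{0\})$. For $e=(q,m)\in E$ and a letter $\ell$ of
$\mathcal D$, put
$$e\cdot\ell=(q',\max(m,\Omega(q'))),\quad\text{where }q'=\delta(q,\ell).$$
A \emph{forecast} is a pair $(R,s)$ with $R\subseteq E$ and $s\in S$. It is
\emph{initial for} $e=(q,m)$ if $R=\{(q,0)\}$ and $s\in I(q)$. For $\xi\in X$
and $\eta\in W$, write $(R,s)\vdash_{\xi,\eta}(R_a,s_a)_{a\in\Sigma}$ if
$(s,\xi,(s_a)_a)$ is a transition of $\mathcal C$ and
\begin{equation}\label{force}
\forall e\in R~~\exists\zeta\in Z~~\forall o\in O~~\exists a\in\Sigma:\quad
e\cdot(\xi,\zeta,\eta,o,a)\in R_a .
\end{equation}

A \emph{block} is a finite, nonempty, prefix-closed set $B\subseteq\Sigma^*$
labelled by $X\times W$. Its \emph{exits} are the nodes $va\notin B$ with
$v\in B$. A \emph{partial run} on $B$ assigns states of $\mathcal C$ to the
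nodes and exits, following a transition at each node of $B$. A \emph{plan for
$e$} on $B$ assigns forecasts $(R_v,s_v)$ to the nodes and exits. The forecast
at the root must be initial for $e$, and $\vdash$ must hold at each node of $B$
for its label.

Thus a plan consists of a partial run and a way of choosing signals and
directions that keeps the current pair in the sets $R_v$, whatever the player
outputs.

\medskip\noindent\textbf{Claim 3.} {\em Let $e=(q,m)$, let $(s_v)$ be a partial
run on $B$ starting in $I(q)$, and let $E_v\subseteq E$ be given for each exit
$v$. At least one of the following holds.
\begin{itemize}
\item Starting with the pair $(q,0)$, the player can choose her outputs so that,
for all signals and directions, she reaches some exit $v$ with a pair in $E_v$.
\item There is a plan for $e$, with partial run $(s_v)$, such that
$R_v\cap E_v=\emptyset$ at all exits.
\end{itemize}}

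\noindent\emph{Proof.} Put $R_v=E\setminus E_v$ at the exits. Working towards
the root, let $R_v$ be the largest set that satisfies (\ref{force}) with respect
to the sets $R_{va}$. If $(q,0)\in R_\varepsilon$, shrink $R_\varepsilon$ to
$\{(q,0)\}$ to obtain the plan. Otherwise the player can keep the pair outside
$R_v$ at each step. Her choice depends only on the node, the pair and the
signal. \hfill$\triangleleft$

\subsubsection*{Step 3: The game $\mathcal H$.}

Nature and Eve play $\mathcal H$ along a branch of a tree over
$X^\circ\times W$. The game has finitely many states, of three kinds. A
\emph{start} state is a forecast $(R,s)$. An \emph{open} state is a triple
$(R,\Pi,s)$, and a \emph{closing} state is a pair $(R,\Pi)$, where $\Pi$ assigns
a forecast to each $e\in R$. The play begins at the root in the start state
$(\{e_0\},s_0)$, where $e_0=(q_0,0)$. A step at a node with label
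$(\xi',\eta)$ goes as follows.

\begin{enumerate}
\item In a start state $(R,s)$, Nature chooses $\Pi$ with $\Pi(e)$ initial for
$e$ for all $e\in R$. The step continues as in the open state $(R,\Pi,s)$.
\item Nature chooses $\xi\in X$ with $\xi^\circ=\xi'$, and maps $\Pi_a$ for
$a\in\Sigma$, such that $\Pi(e)\vdash_{\xi,\eta}(\Pi_a(e))_a$ for all $e\in R$.
In an open state, he also chooses a transition $(s,\xi,(s_a)_a)$ of
$\mathcal C$. In a closing state, he chooses a set $J\subseteq\Sigma$ instead.
\item Eve chooses a direction $a$, and the play moves to that child.
\begin{itemize}
\item From an open state, she either goes to $(R,\Pi_a,s_a)$, or \emph{closes}
and goes to $(R,\Pi_a)$.
\item From a closing state, if $a\notin J$, the next state is $(R,\Pi_a)$.
\item From a closing state, if $a\in J$, she chooses $e=(q,m)\in R$. This ends a
\emph{round} with \emph{score} $m$, and the next state is the start state
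$\Pi_a(e)$.
\end{itemize}
\end{enumerate}

If there are infinitely many rounds, Eve wins when the scores satisfy the parity
condition. If the play stays in closing states forever, she wins. If it stays in
open states forever, she wins when the states $s$ violate the parity condition
of $\mathcal C$.

This is a parity condition on steps. Give an open step the priority of $s$ plus
one, and a closing step the priority $0$. The exception is the last step of a
round, which gets $d+m$, where $d$ is even and larger than all the other
priorities.

Let $\Theta$ be the finite set of partial maps that take a state and a move of
Nature to a reply of Eve. A tree $\theta$ over $\Theta$ describes a strategy for
Eve, who loses if a reply she needs is missing or illegal. Let $G^\circ$ be the
set of triples $(x^\circ,w,\theta)$ such that $\theta$ wins $\mathcal H$ on
$(x^\circ,w)$. A play is a branch with labels from a finite set, so $G^\circ$ is
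effectively MSO-definable.

\subsubsection*{Step 4: Proof of (a).}

Let $\mathcal H[F]$ be the following variant of $\mathcal H$, in which no tree
is given in advance. A position also contains the current record of $F$. Each
step begins with Nature supplying a label and finitely many answers that
complete the turn of $F$. This determines $(\xi',\eta)$, and the step goes on as
before.

Suppose that Eve wins $\mathcal H[F]$, and fix a positional winning strategy.
For each completed turn of $F$, it defines a letter of $\Theta$. Let $F^+$ be
$F$ with this letter added to the output. On a tree in $K^\circ$, all turns of
$F$ end. Every play of $\mathcal H$ that follows these letters is then a play of
$\mathcal H[F]$ that follows Eve's strategy. So $F^+$ realizes
$(K^\circ,G^\circ)$.

It remains to rule out a positional winning strategy $\nu$ for Nature. Let
$p=(\kappa,R,s)$ be a position from which $\nu$ wins, consisting of an arrival
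record of $F$ and a start state. We extract two objects from $\nu$, with nodes
counted from the node of $p$.

First, let Eve try all directions and never close. The letters $\xi$ chosen by
$\nu$ form a tree $t(p)$. The transitions chosen by $\nu$ form an accepting run,
so $t(p)\in L(s)$.

Second, suppose that $R\neq\emptyset$, and let $n\geq1$. Let Eve try all
directions and close in the $n$th step. Every such play ends its round. By
K\"onig's lemma, the nodes at which the steps of this round take place form a
block $B(p,n)$. Its $X$-labels agree with $t(p)$ at all depths less than $n$.
For each $e\in R$, the forecasts $\Pi(e)$ form a plan for $e$ on this block. For
each $e\in R$ and each exit $v$, Eve can end the round at $v$ by choosing $e$.
Call the resulting position $p[n,e,v]$. Its state is the forecast of that plan
at $v$, and $\nu$ wins from it.

Now take $g$ from Claim~1. We construct a branch in stages. At stage $i$ we have
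a node $u_i$, an arrival record $\rho_i$ of $g$ at $u_i$, a position
$p_i=(\kappa_i,R_i,s_i)$, a pair $e_i=(q_i,m_i)\in R_i$ and a number $n_i\geq1$,
such that:
\begin{itemize}
\item $\nu$ wins from $p_i$, and $\kappa_i$ is the record of $F$ simulated in
$\rho_i$;
\item $q_i$ is the state of $\mathcal D$ at $u_i$;
\item if $\rho_i$ gives a label to a node $u_iv$, then $|v|<n_i$ and that label
is $t(p_i)(v)$.
\end{itemize}
We begin with the root, the empty record, the initial position, the pair $e_0$
and $n_0=1$.

At stage $i$, take the block $B=B(p_i,n_i)$ and its plan $(R_v,s_v)$ for $e_i$.
At each exit $v$, attach the tree $t(p_i[n_i,e_i,v])\in L(s_v)$. The $X$-labels
now form a tree $t$. The partial run of the plan extends to an accepting run, so
$t\in K_{q_i}$. By the third invariant, there is an $x$ consistent with $\rho_i$
such that $x_{u_i}=t$. By (B), all turns of $g$ at and below $u_i$ end on this
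input, whatever the further signals are. By gluing, all the answers that $\nu$
gave to $F$ about this subtree agree with $t^\circ$. Hence the simulated $F$ has
exactly the records chosen by $\nu$, and writes the $W$-labels of $B$.

Lead $g$ through $B$, starting with the pair $(q_i,0)$ and choosing signals and
directions by (\ref{force}). She reaches an exit $v$ with a pair
$e_{i+1}\in R_v$. Put $u_{i+1}=u_iv$ and $p_{i+1}=p_i[n_i,e_i,v]$, and let
$\rho_{i+1}$ be her arrival record. This record is finite and
$x_{u_{i+1}}=t(p_{i+1})$, so the invariants hold for a large enough $n_{i+1}$.

The records $\rho_i$ extend one another, so some input is consistent with all of
them. On this input, all turns of $g$ along the branch through the $u_i$ end.
The positions $p_i$ lie on one play consistent with $\nu$, with scores
$m_0,m_1,\dots$, so these scores violate the parity condition. But $m_{i+1}$ is
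the largest priority that $\mathcal D$ enters between $u_i$ and $u_{i+1}$. Thus
$\mathcal D$ rejects the branch, contradicting (A). This proves (a).

\subsubsection*{Step 5: Proof of (b).}

Fix $x\in K$ and let $(w,\theta)=F^+(x^\circ)$. By simulating $F^+$, a player at
$u$ can compute $w$ and $\theta$ on any finite part of the subtree at $u$. This
takes finitely many questions, all within that subtree.

Call $(u,R,s)$ \emph{reachable} if some play that follows $\theta$ arrives at
$u$ in the start state $(R,s)$. The strategy $\theta$ wins from every reachable
triple. Write
$$(u,R,s)\to_e(u',R',s')$$
if some single round that follows $\theta$ leads from the first triple to the
second, with Eve choosing $e$ at its end. This relation can be computed from the
labels between $u$ and $u'$.

Let $B(u,n)$ be the block of all words of length less than $n$, labelled by
$x_u$ and $w_u$. Call $e\in R$ \emph{good for} $(u,R,s,n)$ if every plan for $e$
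on $B(u,n)$ has an exit $v$ with $(u,R,s)\to_e(uv,R_v,s_v)$. This too can be
tested by a finite search.

\medskip\noindent\textbf{Claim 4.} {\em If $(u,R,s)$ is reachable and
$x_u\in L(s)$, then for all sufficiently large $n$ some $e\in R$ is good for
$(u,R,s,n)$.}

\medskip\noindent\emph{Proof.} Fix an accepting run on $x_u$ from $s$. Consider
the partial plays from $(u,R,s)$ that follow $\theta$, in which Nature uses the
letters of $x_u$ and the transitions of this run, and in which Eve has not
closed. They form a finitely branching tree. It has no infinite branch, since
Eve would lose such a play. So there is an $N$ such that all these plays have
fewer than $N$ steps.

Let $n>N$, and suppose that each $e\in R$ has a plan on $B(u,n)$ showing that it
is not good. Let Nature play the letters of $x_u$ and the forecasts of these
plans, and follow the accepting run until Eve closes. She does so within $N$
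steps. After that, Nature chooses $J=\emptyset$ until depth $n-1$, where he
chooses $J=\Sigma$. Since $\theta$ wins, Eve has a legal reply, consisting of an
exit $v$ and some $e\in R$. For the plan for this $e$, we get
$(u,R,s)\to_e(uv,R_v,s_v)$, a contradiction. \hfill$\triangleleft$

\medskip
We now describe a player with outputs in $O$. The required $f$ is obtained by
dropping the selectors. She plays block by block. At the root $u$ of a block,
she holds data $(R,s,n,e)$ with the following invariant: the triple $(u,R,s)$ is
reachable, the pair $e=(q,m)$ is good for $(u,R,s,n)$, and $q$ is the state of
$\mathcal D$ at $u$. At the root of the game, she establishes the invariant by
searching for an $n$ such that $e_0$ is good for
$(\varepsilon,\{e_0\},s_0,n)$. This search ends by Claim~4.

At $u$, she searches for a number $n'\geq 1$ and a partial run $(s_v)$ on
$B(u,n)$, starting in $I(q)$, with the following property.
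\begin{quote}
$(*)$ For every exit $v$ and every $R'$ with $(u,R,s)\to_e(uv,R',s_v)$, some
$e'\in R'$ is good for $(uv,R',s_v,n')$.
\end{quote}
If $x_u\in K_q$, this search ends. Take $(s_v)$ from an accepting run, and apply
Claim~4 to the finitely many triples $(uv,R',s_v)$ in question, all of which are
reachable.

Once the search has ended, let $E_v$ be the set of all good pairs $e'$ that
arise in $(*)$ for the exit $v$, for any of the sets $R'$. The second
alternative of Claim~3 is impossible. Indeed, since $e$ is good, every plan for
$e$ with partial run $(s_v)$ has an exit $v$ with
$(u,R,s)\to_e(uv,R_v,s_v)$, and then $(*)$ gives $R_v\cap E_v\neq\emptyset$.

So she can play through the block and reach an exit $v$ with a pair
$e'\in E_v$. She picks a set $R'$ that witnesses $e'\in E_v$, and continues at
$uv$ with the data $(R',s_v,n',e')$. The invariant is preserved.

On a branch where all her turns end, the successive arrows $\to_e$ join into one
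play that follows $\theta$. Its scores satisfy the parity condition. Apart from
the first, they are the largest priorities that $\mathcal D$ enters in the
successive blocks, so $\mathcal D$ accepts the branch. Moreover, a turn at $u$
can fail to end only if $x_u\notin K_q$. By Claim~2, all turns end and the goal
is met. The description of the player is an algorithm relative to $F^+$, which
proves (b).

\subsubsection*{Step 6: Proof of (c).}

Now $\mathcal C$ has one state and accepts every tree, and $K^\circ$ is the set
of all trees over $X^\circ$. Let $F^+$ have horizon $k$. Let $N$ be the number
of triples consisting of a mode of $F^+$, a $k$-view over $X^\circ$ and a state
of $\mathcal H$.

Suppose that, on some input, a play that follows $\theta$ makes $N$ steps in one
round without Eve closing. Then some triple repeats within this round. Keep the
play up to the first occurrence, and repeat the segment between the two
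occurrences forever. Consecutive views in the resulting sequence agree on their
overlap, so they are the views along a branch of some tree. On that branch,
$F^+$ goes through the corresponding modes and outputs. Hence Eve follows her
strategy, stays in open states forever, and loses. This contradicts the
assumption on $F^+$.

Therefore this $N$ works in the proof of Claim~4 for all inputs, and in Step~5
we may always take $n=n'=N+1$. The test $(*)$ then succeeds unless
$I(q)=\emptyset$, and by Claim~2 that case never arises.

Everything the player computes at the root $u$ of a block depends only on
$(R,e)$, the mode of $F^+$ at $u$, and the $(2N+2+k)$-view at $u$. Inside the
block she also needs her position in it and the current pair. All these data
range over a finite set. So $f$ is a switching player of horizon $2N+2+k$. \qed

\subsection*{Proofs of the remaining statements}

Atoms outside $P^n$ can be removed first. Replace $K$ by its projection, and
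require the goal for all games in $K$ that have the given projection. The new
task is regular and is realized by the same teams. We also ignore the trivial
case $K=\emptyset$.

\begin{proof}[Theorem \ref{main}]
We use induction on the size $n$ of the team. For $n=1$, apply Lemma~\ref{elim}
with one-letter alphabets $X^\circ$ and $W$. The current node then has no effect
on the rules of $\mathcal H$, so $\mathcal H$ is a finite parity game. By (a)
and (b), the task is realizable exactly when Eve wins this game. If she does,
she has a positional winning strategy, which gives a constant tree $\theta$.
Then (b) gives a computable player.

For $n>1$, let $\xi^\circ$ be the restriction of $\xi$ to $P^{n-1}$, and let $W$
be the product of the first $n-1$ output alphabets. Regard $(K^\circ,G^\circ)$
as a task for $n-1$ players, the last of whom also writes the letters of
$\Theta$. Since the observables are nested, any team of the first $n-1$ players
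can be simulated by one player who reads $x^\circ$.

Suppose that $(f_1,\dots,f_n)$ realizes $(K,G)$. Apply (a) to the player $F$ who
simulates $f_1,\dots,f_{n-1}$. Let player $n-1$ run the resulting $F^+$ and
write her old output together with the letter of $\Theta$. With
$f_1,\dots,f_{n-2}$ unchanged, this team realizes $(K^\circ,G^\circ)$.

Conversely, a team that realizes $(K^\circ,G^\circ)$ can be simulated by one
player $F^+$, and (b) supplies $f_n$. This player is computable if the smaller
team is. The induction hypothesis completes the proof. \qed
\end{proof}

\begin{proof}[Theorem \ref{complete}]
Clearly (iii) implies (i). For (i)$\Rightarrow$(ii), let a player who is about
to exceed the distance $h(|v|)$ give a fixed output from then on. We may assume
that she never repeats a question. Her turns now always end, and her behaviour
on $K$ is unchanged.

Condition (ii) says that some team realizes the task whose class consists of all
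trees and whose goal is ``$x\notin K$ or $G$''. This is decidable by
Theorem~\ref{main}. Run the induction in its proof on this task. At every level,
the class is the set of all trees. The constant tree $\theta$ of the base case
is written by a switching player, and the simulation of finitely many switching
players is again a switching player. So Lemma~\ref{elim}(c) gives (iii),
effectively.

Finally, let $K$ be closed and let a team realize the task. Fix a node $v$. For
each $d$, consider the inputs $(x,z)$ on which all members complete their turns
at $v$, asking there only about nodes within distance $d$. These sets are open
and increasing, and they cover the compact set $K\times Z^{\Sigma^*}$. So one of
them covers it. Each level has finitely many nodes, which gives (i). \qed
\end{proof}

\begin{proof}[Theorem \ref{complexity}]
The automaton $\mathcal C$ and the first part of $\mathcal A$ are obtained from
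the formulas for $K$ and for ``$K$ and not $G$'' by translation and projection.
For the switching problem we use the one-state $\mathcal C$ instead. In both
cases $\mathcal A$ has exponential size, alphabet and transitions included.

Hence $\mathcal D$ has doubly exponentially many states and letters, and
exponentially many priorities. The game $\mathcal H$ has
$2^{\mathrm{poly}(|E|,|\mathcal A|,|\Sigma|)}$ states and moves, and
exponentially many priorities. It can therefore be built and solved in triply
exponential time. In Step~6 there is one mode and one view, and $k=0$. So $N$ is
the number of states of $\mathcal H$, and the horizon $2N+2$ is triply
exponential.

For the lower bounds we use delay games. In such a game one player produces an
input word, and the other produces an output word while staying behind by
amounts fixed in advance by a delay function. Klein and Zimmermann \cite{kzp}
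prove that, for LTL winning conditions, it is 3EXPTIME-hard to decide whether
the output player wins for some delay function. They also give a family of LTL
conditions for which she wins, but only with triply exponential lookahead.

Given an LTL condition, take a move $a$ and one further move for each output
proposition. Let $K$ consist of the games in which all moves are always
available, every state belongs to our player, and the input propositions are
false outside the branch $a^\omega$. The goal is the LTL condition on this
branch, where an output proposition is true if its move is recommended. Both the
class and the goal have $\mu$-calculus descriptions of polynomial size.

Winning the delay game for some delay function is exactly condition (i) of
Theorem~\ref{complete}. Since $K$ is closed, this is equivalent to both kinds of
realizability. A switching player of horizon $k$ wins the delay game with
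constant lookahead $k$. Both lower bounds follow. \qed
\end{proof}

\begin{proof}[Theorem \ref{logic}]
We eliminate the innermost occurrences of $\mathsf{Can}$ first. So let $\alpha$
and $\varphi$ be MSO formulas, defining $K$ and $G$. If $K=\emptyset$, the
formula is true. Otherwise apply Lemma~\ref{elim} with a one-letter alphabet
$X^\circ$. A player who reads $x^\circ$ knows only the current node, and she can
write any fixed tree. By (a) and (b), the formula
$\mathsf{Can}_\alpha(x,z;y)\,\varphi$ holds of $w$ exactly when
$(x^\circ,w,\theta)\in G^\circ$ for some $\theta$, where $x^\circ$ is the unique
tree over $X^\circ$. This is an MSO property of $w$. \qed
\end{proof}

\begin{proof}[Theorem \ref{static}]
It is undecidable whether a finite set $T$ of Wang tiles tiles the plane
\cite{ber}. By compactness, it does so exactly when it tiles every finite
square. We construct a task that has a static solution exactly when $T$ does
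\emph{not} tile the plane.

\emph{Padding.} Take a new colour $*$. For each colour $\kappa$, including $*$,
add two tiles. One has $\kappa$ on the left and right and $*$ on the top and
bottom. The other has $\kappa$ on the top and bottom and $*$ on the left and
right. In any tiling, either all tiles of a column have $*$ on top or none does.
In the first case we speak of a \emph{padding column}, and padding rows are
defined likewise. We forbid two adjacent padding columns and two adjacent
padding rows, which is a constraint on pairs of neighbouring tiles. Call the
resulting system $T^+$.

A padding row can be inserted at any height in a $T^+$-tiling that has none, and
the same holds for columns. Deleting the padding from a $T^+$-tiling of a
$2m\times2m$ square leaves a $T$-tiling of at least an $m\times m$ square.

\emph{The task.} Let $\Sigma=\{0,1\}^{11}$, and name three of its elements
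$a,b,c$. The class $K$ consists of the games in which every state belongs to
player $1$, all moves are available, and each state $v$ carries exactly one tile
of $T^+$. The tile at $va$ must fit to the right of the tile at $v$, and the
tile at $vb$ must fit above it. This class is closed.

The goal requires exactly one recommended move at each state $v$. We read this
move as a tuple $(\gamma_1(v),\gamma_2(v),\beta(v),p(v),q(v))$, where
$\gamma_1(v),\gamma_2(v)\in\{0,1\}^4$ and the other entries are bits. There is
an \emph{alarm} at $v$ if
$$\gamma_1(v)\neq\gamma_1(vabc)\quad\text{or}\quad
\gamma_2(vab)\neq\gamma_2(vabcba).$$
The goal further requires, at every $v$:
\begin{enumerate}
\item[(G1)] if $\beta(v)=0$, then $p(va)\neq p(v)$;
\item[(G2)] if $\beta(v)=1$ and there is no alarm at $v$, then $\beta(vb)=1$ and
$q(vb)\neq q(v)$.
\end{enumerate}

\emph{Suppose that $T$ tiles the plane}, and that a static player of horizon $k$
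succeeds. Let the moves $a,b,c$ translate the plane by $(1,0)$, $(0,1)$ and
$(-1,-1)$, and let all other moves act trivially. Each $T^+$-tiling of
$\mathbb Z^2$ then unfolds into a game in $K$. The output at a node depends only
on the tiles in the square of radius $k$ around its point in the plane, by one
fixed rule. So we may attach the outputs to points. Since $abc$ and $cba$ act
trivially, there are no alarms.

Take a tiling without padding rows, and suppose that $\beta=1$ at $(i,j)$.
Insert a padding row at height $j+k+1$, moving up all rows from that height on.
The output at $(i,j)$ does not change. By (G2), the bit $q$ alternates upwards
from $(i,j)$ in both tilings, starting from the same value. So $q$ at
$(i,j+2k+1)$ in the old tiling differs from $q$ at $(i,j+2k+2)$ in the new one.
But these two points have the same neighbourhood of radius $k$, a contradiction.

Thus $\beta=0$ everywhere in every tiling without padding rows, and by (G1) the
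bit $p$ alternates along each of its rows. Now take a $T$-tiling and insert one
padding column. The same argument, applied horizontally to $p$, gives a
contradiction.

\emph{Suppose that $T$ does not tile the plane.} Then there is an $n$ such that
$T^+$ does not tile the $n\times n$ square. Call a labelling of the games in $K$
\emph{local} if it is a function of the $k$-view for some $k$. Let $V(v)$ be the
$(n+2)$-view at $v$. Call $v$ \emph{faulty} if
$$V(v)\neq V(vabc)\quad\text{or}\quad V(vab)\neq V(vabcba).$$
If $v$ is not faulty, then $vba$, $vabcba$ and $vab$ have the same $n$-view.

For every $v$, some node $va^ib^j$ with $0\leq i,j<n$ is faulty. Suppose not.
Moving the last $a$ to the left past one $b$ at a time, we see that $va^ib^ja$
and $va^{i+1}b^j$ carry the same tile for all such $i,j$. Then the tiles at the
nodes $va^ib^j$ form a tiling of the $n\times n$ square, which is impossible.

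Next we make every faulty node raise an alarm, using the colour reduction of
\cite{cv}. Let $r$ be a word, and let $\gamma$ be a local labelling with values
in $\{0,1\}^\ell$. Put $\gamma'(v)=\#$ if $\gamma(v)=\gamma(vr)$. Otherwise put
$\gamma'(v)=(j,\gamma(v)_j)$, where $j$ is the first position at which
$\gamma(v)$ and $\gamma(vr)$ differ. Then $\gamma'$ is local. Moreover,
$\gamma(v)\neq\gamma(vr)$ implies $\gamma'(v)\neq\gamma'(vr)$, because if
$\gamma'(vr)$ names the same position $j$, it names the opposite bit.

The labelling $\gamma'$ takes at most $2\ell+1$ values, so it can be written
with fewer than $\ell$ bits when $\ell\geq5$. Start with a binary code of $V$
and iterate, once for $r=abc$ and once for $r=cba$. This gives local labellings
$\gamma_1$ and $\gamma_2$ with values in $\{0,1\}^4$ such that every faulty node
has an alarm.

Put $\beta(v)=1$ if $vb^j$ is faulty for some $j<n$, and in that case let $q(v)$
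be the parity of the least such $j$. Otherwise put $\beta(v)=q(v)=0$. We showed
that $\beta(va^i)=1$ for some $i<n$. Let $p(v)$ be the parity of the least such
$i$.

If $\beta(v)=0$, then the least $i$ is positive and decreases by one at $va$, so
(G1) holds. If $\beta(v)=1$ and there is no alarm, then the least $j$ is
positive and decreases by one at $vb$, so (G2) holds. All five labellings are
local, so they define a successful static player.

\emph{The SL formula.} Let $\chi$ be the basic formula that expresses the
conditions defining $K$ at one state. The specification $[\bot\to a]^1$ enables
all moves. Hence $[\bot\to a]^1\rightsquigarrow_1\chi$ holds at $v$ exactly when
the subtree at $v$ is in $K$. The requirements of the goal at one state form a
Boolean combination $\Gamma(\sigma)$ of formulas $(\sigma)_1:d$ under at most
five modalities. Put
$$\varphi(\sigma)=\bigl([\bot\to a]^1\rightsquigarrow_1\chi\bigr)\to
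\Gamma(\sigma).$$
The class $K$ is closed under subtrees, and any additional atoms in $\sigma$ can
be set to false. By Proposition~\ref{views}, the formula $\varphi(\sigma)$ is
valid for some $\sigma$ exactly when a static player realizes the task. \qed
\end{proof}

\begin{proof}[Proposition \ref{fork}]
Call the two members $1$ and $2$, and take $p_1\in P^1\setminus P^2$ and
$p_2\in P^2\setminus P^1$. Let $K$ consist of the games in which each $p_i$
holds at exactly one node $a^{n_i}$, and all other atoms have fixed constant
values.

Given a set $T$ of Wang tiles, require each of the two players to write a
correctly matched row of tiles along $a^\omega$, starting at her own marked
node. If $n_2=n_1$, the two rows must be equal. If $n_2=n_1+1$, the second row
must fit above the first. This goal is regular, since the rows being compared
are offset by at most one position.

The row of player $i$ depends only on $n_i$. So a successful team yields a
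tiling of the quadrant, and hence of the plane. Conversely, a doubly periodic
tiling yields successful switching players, who count modulo the periods. No
decidable set separates the tile sets with no tiling from those with a doubly
periodic tiling \cite{gk}. Both problems are therefore undecidable. \qed
\end{proof}

\end{document}
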